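# Policy evaluation from a single path is regression: A minimax equivalence for general function classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the value function of a discounted Markov reward process from one trajectory of length $n$, using a general and possibly mis-specified function class. Let $H$ be the horizon and $\tau$ the mixing time, and let $\sigma^2$ and $\rho$ be uniform bounds on the Bellman variance and the mis-specification. After a burn-in, the minimax excess risk is that of i.i.d. regression over the same class, with $n/\tau$ samples and noise variance $\rho^2+\min\{H,\tau\}^2\sigma^2/\tau$, plus a term $H^2\sigma^2/n$ that does not depend on the class. This holds up to universal constants and a factor $\log n$ in $\tau$. It requires no convexity, no entropy growth condition, and only two moments of the noise. The upper bound comes from an explicit transformation that turns any regression algorithm into a single-path estimator whose mean-squared error is no larger, instance by instance, up to a negligible remainder. The lower bound holds for each class separately.

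## 1 Introduction

Value functions are usually fitted with tools designed for regression, such as kernels, sparse expansions and neural networks. The data, however, are not regression data. The states along a trajectory are dependent, and the returns that serve as labels overlap in time. A basic problem in reinforcement learning is to determine what these differences cost.

Duan and Wainwright [1] studied this problem for reproducing kernel Hilbert spaces. Write $H=(1-\gamma)^{-1}$ for the horizon, $\tau$ for the mixing time, $\sigma^2$ for the one-step Bellman variance, and $\rho$ for the distance from the value function to the class. For $\tau\ge H$, they found that the estimation error is governed by the noise level
$$
\zeta^2\asymp H^2\sigma^2+\tau\rho^2. \tag{1}
$$
Thus slow mixing is harmful only in combination with mis-specification. They interpreted the second term as a basic difference between policy evaluation and regression.

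Their upper bound uses an expansion in bounded eigenfunctions, and their lower bound uses a specially constructed kernel. This leaves open whether (1) is a property of kernels or of policy evaluation itself. We show that it is the latter, by reducing policy evaluation and regression to one another.

### 1.1 A preview

Informally, our main result is the following relation between minimax excess risks over a common function class:
$$
\text{policy evaluation from } n \text{ transitions}\;\asymp\;
\text{regression}\Big(m=\frac n\tau,\;\; s^2=\rho^2+\frac{\min\{H,\tau\}^2\sigma^2}{\tau}\Big)+\frac{H^2\sigma^2}{n}.
$$
Here $m$ is the number of i.i.d. samples and $s$ is the size of the label noise. For $\tau\ge H$, we have $s^2/m\asymp\zeta^2/n$.

The obvious reduction does not give this result. Keeping one state in every $\tau$ steps produces nearly independent samples, but a single return can have variance of order $H\sigma^2$. This is too large by a factor of $\tau/H$. One would like to average the $\tau$ returns in a block, but they belong to different states. Averaging the outputs of several runs is not justified either, because each run of a nonlinear algorithm would see more noise than it was designed for.

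We proceed differently. When each label takes only two values, every algorithm is a polynomial of degree one in each label. We evaluate this polynomial at the real-valued returns, and average over all ways of choosing one time from each block. The mean-squared error of such a polynomial is controlled by second moments, one block at a time. The noise therefore averages out within each block, as it would for a linear method.

### 1.2 Related work

The closest work is [1], which extends the i.i.d. kernel theory of [2]. Mou et al. [3] give instance-dependent bounds for linear features. Antos et al. [4] allow general classes and a single path, with slower rates. For linear features, it is known that mixing can reduce the dependence on the horizon once the constant direction is treated separately; see [5, 6].

For regression with Markovian covariates, Nagaraj et al. [7] show that the mixing time must enter the error of mis-specified linear models. Ziemann and Tu [8] and Ziemann et al. [9] prove nearly mixing-free upper bounds for least squares, under moment-equivalence conditions on the class and tail conditions on the noise. The bounds in [9] involve an instance-dependent long-run variance, and in that respect are finer than ours. These papers bound particular estimators through complexity measures. That approach does not identify the minimax excess risk of a general class: even for i.i.d. data, the entropy bounds of Rakhlin et al. [10] leave a polynomial gap for large classes.

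Our proofs use several existing ideas:

- Blocking is classical [11], and the martingale decomposition of overlapping returns follows [1].
- Replacing the inputs of a multilinear polynomial one at a time is the method of the invariance principle [12].
- Signed kernels appear in learning from corrupted labels [13] and in reductions between noise models [14].
- The comparison was suggested by the $\chi^2$-description of the less noisy order between channels [15], and by the extremal role of binary channels in that order [16].
- The lower bound uses reward shaping [17], and the familiar device of hiding randomness in a large state space, as in [18].

To our knowledge, neither the transformation of arbitrary algorithms to trajectory data nor the resulting minimax equivalence has appeared before.

### 1.3 Contributions and paper organization

Theorem 1 transfers the risk of a regression algorithm to a single path. Theorem 2 is the minimax equivalence. It covers every ratio $\tau/H$, including the fast-mixing regime that the lower bound in [1] excludes. Proposition 1 shows that the condition on the class in Theorem 2 cannot simply be deleted.

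**Paper organization:** Section 2 sets up the problem and defines the estimator. Section 3 states the transfer theorem and its consequences. Section 4 states the minimax equivalence. Section 5 proves both theorems, and Section 6 discusses their limitations. The remaining proofs are in the appendices.

**Notation:** The symbols $c,C,c_0,c_1$ denote universal positive constants. We write $\mu(g)=\int g\,d\mu$, $\|g\|_\mu^2=\mu(g^2)$ and $\operatorname{osc}(g)=\sup g-\inf g$. To *clip $g$ to $f\pm\eta$* is to project each value $g(x)$ onto $[f(x)-\eta,f(x)+\eta]$. Throughout, $n\ge3$.

## 2 Background and problem set-up

### 2.1 Markov reward processes and multi-step returns

A Markov reward process (MRP) on a standard Borel space $\mathcal X$ specifies, for each state $x$, the joint law of a reward $R$ and a next state $X'$. Let $P$ be the transition operator, and assume that $r(x)=\mathbb E[R\mid x]$ is bounded. For a discount factor $\gamma\in[0,1)$, the value function is $V^*=\sum_{k\ge0}\gamma^kP^kr$.

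We observe $(X_0,R_0,X_1,\dots,R_{n-1},X_n)$, with $X_0$ drawn from the stationary distribution $\mu$. The Bellman noise and its conditional variance are
$$
\xi_t=R_t+\gamma V^*(X_{t+1})-V^*(X_t),\qquad \sigma_*^2(x)=\mathbb E[\xi_t^2\mid X_t=x].
$$
The variables $\xi_t$ form a martingale difference sequence. We assume that $\mu(\sigma_*^2)<\infty$, and impose the minorization condition of [1], without its bound on $d\nu/d\mu$.

**MIX($\tau$).** There is a probability measure $\nu$ such that $P(\cdot\mid x)\ge\nu(\cdot)/\tau$ for all $x$.

Given a bounded baseline $f_0$ and a look-ahead $K\ge1$, the $K$-step return is
$$
Y_t=\sum_{k=0}^{K-1}\gamma^kR_{t+k}+\gamma^Kf_0(X_{t+K}).
$$
Its conditional mean given $X_t$ is $V_K(X_t)$, where
$$
V_K=V^*+\gamma^KP^K(f_0-V^*). \tag{2}
$$
We write $H_K=\sum_{k<K}\gamma^k$, so that $H_K\le\min\{H,K\}$.

### 2.2 Regression rules and their lifts

A *regression rule* $A$ maps $m$ pairs $(x_i,y_i)\in\mathcal X\times\mathbb R$ to a function on $\mathcal X$, in a jointly measurable way. Internal randomization can be averaged out without increasing the squared error. We write $\mathbb E_Q$ for the expectation when the pairs are i.i.d. with law $Q$.

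A rule is *multi-affine* if it has the form
$$
A=\sum_{J\subseteq\{1,\dots,m\}}a_J(x_1,\dots,x_m;\,\cdot\,)\prod_{i\in J}y_i
$$
with bounded coefficients $a_J$.

**The lift.** Fix a block length $L$, and set $m=\lfloor n/(2L+K)\rfloor$, which we assume to be positive. Let $I_i$ be the set of $L$ consecutive times starting at $(i-1)(2L+K)$. The *lift* of a multi-affine rule is
$$
\widehat A=\frac1{L^m}\sum_{t_1\in I_1}\cdots\sum_{t_m\in I_m}A\big((X_{t_1},Y_{t_1}),\dots,(X_{t_m},Y_{t_m})\big). \tag{3}
$$

**Two-point labels.** Let $f$ be bounded, let $s>0$, and suppose that $\|V-f\|_\infty\le s$. Let $\mathsf B(V;f,s)$ be the law of $(X,Y)$ under which
$$
X\sim\mu,\qquad Y\in\{f(X)-s,\,f(X)+s\},\qquad \mathbb E[Y\mid X]=V(X).
$$
It satisfies
$$
\operatorname{Var}(Y\mid X)=s^2-(V-f)^2(X),\qquad
\|\mathsf B(V;f,s)-\mathsf B(V';f,s)\|_{\rm TV}\le\frac{\|V-V'\|_\infty}{2s}. \tag{4}
$$
On such labels, every bounded rule $A$ agrees with its *multi-affine extension*
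$$
\sum_{\varepsilon\in\{-1,1\}^m}A\Big(\big(x_i,f(x_i)+s\varepsilon_i\big)_{i=1}^m\Big)\prod_{i=1}^m\frac12\Big(1+\varepsilon_i\frac{y_i-f(x_i)}s\Big). \tag{5}
$$
The weights in (5) can be negative when $|y_i-f(x_i)|>s$. Consequently, the lift does not simulate regression data. It reproduces the mean of the rule and does not increase its variance.

## 3 Non-asymptotic upper bounds for lifted rules

### 3.1 Statement of upper bound

Define the variance function
$$
v(x)=\frac{4H_K}{L}\sum_{k=0}^{K-1}\gamma^k(P^k\sigma_*^2)(x)+4\gamma^{2K}\operatorname{Var}\big[(f_0-V^*)(X_K)\mid X_0=x\big].
$$
It satisfies
$$
\mu(v)\le\frac{4H_K^2\,\mu(\sigma_*^2)}L+4\gamma^{2K}\|f_0-V^*\|_\mu^2,\qquad
\|v\|_\infty\le\frac{4H_K^2\|\sigma_*\|_\infty^2}L+\operatorname{osc}(f_0-V^*)^2. \tag{6}
$$

**Theorem 1 (Transfer of regression rules).** *Assume MIX($\tau$).*

*(a) Let $L\ge8\tau$. Let $Q$ be any law with $X\sim\mu$, $\mathbb EY^2<\infty$, $\mathbb E[Y\mid X]=V_K(X)$ and $\operatorname{Var}(Y\mid X)\ge v(X)$. For every multi-affine rule $A$, every $\psi\in L^2(\mu)$ and every $D>0$,*
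$$
\mathbb E\min\big\{\|\widehat A-\psi\|_\mu^2,\,D\big\}\le\mathbb E_Q\|A-\psi\|_\mu^2+Dme^{-L/\tau}.
$$

*(b) Suppose that $\|f_0-V^*\|_\infty\le\eta$ for some $\eta>0$, and that $\|\sigma_*\|_\infty\le\sigma$. Take*
$$
K=L\ge8\max\{\tau,H\}\log n,\qquad s^2=8\eta^2+\frac{4H^2\sigma^2}L.
$$
*Let $A$ be any regression rule on $m=\lfloor n/(3L)\rfloor$ samples. Clip it to $f_0\pm\eta$, extend it by (5) with $f=f_0$, lift it by (3), and clip again. The resulting estimator $\widehat f$ satisfies*
$$
\mathbb E\|\widehat f-V^*\|_\mu^2\le\mathbb E_{\mathsf B(V^*;f_0,s)}\|A-V^*\|_\mu^2+\eta^2n^{-6}.
$$

No function class appears in the theorem, and the estimator does not use $\mu$. The leading constant is one and the comparison holds at each instance. Therefore sharp oracle inequalities and adaptivity properties of $A$ pass to $\widehat f$. Although the rewards have only two moments, $A$ needs to work only for bounded labels.

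Part (b) applies with $f_0=0$ and any bound $\eta$ on $\|V^*\|_\infty$. In Theorem 2, a pilot estimate reduces the error of the baseline to the level of the mis-specification and the averaged noise.

### 3.2 Some consequences

**Kernel methods.** Kernel ridge regression with a bounded kernel is affine in the labels. Part (a) therefore applies with no uniform bound on the variance or the mis-specification. Let $\psi$ be the projection of $V^*$ onto the closure of the kernel space, and let $Q$ have conditional variance exactly $v$. By (2) and (6), up to terms of order $\gamma^K$,
$$
\mathbb E_Q\big(Y-\psi(X)\big)^2\le\|V^*-\psi\|_\mu^2+4H^2\mu(\sigma_*^2)/L.
$$
Dividing by $m\asymp n/L$ recovers the noise level (1), with $L$ in place of $\tau$ and with the averaged quantities used in [1].

**Comparison with $n$ independent samples.** When $\mu$ is known, the comparison can be made with no loss of sample size.

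**Corollary 1.** *In the setting of Theorem 1(b), suppose that $\mu$ is known, and let $\zeta^2=48H^2\sigma^2+97L\eta^2$. For every rule $A$ on $n$ samples, there is a single-path estimator with*
$$
\mathbb E\|\widehat f-V^*\|_\mu^2\le\mathbb E_{\mathsf B(V^*;f_0,\zeta)}\|A-V^*\|_\mu^2+\eta^2\big(n^{-6}+4e^{-m/6}\big).
$$

Once $L\eta^2\le H^2\sigma^2$, the path is as good as $n$ independent samples with noise of order $H\sigma$, for every algorithm.

**Non-convex classes.** The next bound applies, for example, to ReLU networks with a fixed architecture. We assume the usual measurability conditions on the class.

**Corollary 2.** *In the setting of Theorem 1(b), let $\mathcal F$ have pseudo-dimension $d\ge1$. There is an estimator, not depending on $\mu$, such that*
$$
\mathbb E\|\widehat f-V^*\|_\mu^2\le\inf_{f\in\mathcal F}\|f-V^*\|_\mu^2+C\,\big(H^2\sigma^2+L\eta^2\big)\frac{d\log n}n.
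$$

Both corollaries are proved in Appendix A.

## 4 Minimax equivalence with regression

### 4.1 Set-up for the equivalence

Let $\mathcal F$ be a non-empty class of measurable functions that is closed under adding constants. We fix the scale by assuming that $\operatorname{osc}(f)\le1$ for all $f\in\mathcal F$. Let $\mathcal F_\rho$ consist of the measurable functions $V$ with $\|V-f\|_\infty\le\rho$ for some $f\in\mathcal F$. Let $\mathcal M$ be a non-empty family of non-atomic distributions on $\mathcal X$. The excess risk of an estimator $\widehat f$ of $V$ is
$$
\mathbb E\|\widehat f-V\|_\mu^2-\inf_{f\in\mathcal F}\|f-V\|_\mu^2.
$$
Estimators need not take values in $\mathcal F$. We compare two minimax excess risks:

- $\mathsf{PE}_n(\rho,\sigma,\tau)$ refers to one path of length $n$. The supremum is over $\gamma$-discounted MRPs that satisfy MIX($\tau$), $\mu\in\mathcal M$, $V^*\in\mathcal F_\rho$ and $\|\sigma_*\|_\infty\le\sigma$.
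- $\mathsf{Reg}_m(\rho,s)$ refers to $m$ i.i.d. pairs. The supremum is over laws with $X\sim\mu\in\mathcal M$, regression function $V\in\mathcal F_\rho$, and $|Y-V(X)|\le s$.

The burn-in is expressed through a coarse partition of the state space.

**CELL($\delta,p$).** There is a finite measurable partition of $\mathcal X$ such that every $f\in\mathcal F$ oscillates by at most $\delta$ on each cell, and every $\mu\in\mathcal M$ gives each cell mass at least $p$.

Consider distributions on $[0,1]^d$ with densities bounded below. For every equicontinuous class and every $\delta>0$, the condition holds with some $p>0$. This includes Hölder classes of any smoothness, balls of continuous kernels, Lipschitz convex functions and norm-bounded neural networks. The partition affects only the burn-in, and not the risk bounds.

### 4.2 Statement of the equivalence

Define
$$
\ell=\lceil8\tau\log n\rceil,\qquad s_t^2=\rho^2+\frac{\min\{H,t\}^2\sigma^2}t\quad\text{for }t\ge1.
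$$

**Theorem 2 (Minimax equivalence).** *Suppose that CELL($\delta,p$) holds with $1/n\le\delta\le\min\{s_\tau,s_\ell\}/60$, and that*
$$
n\ge H,\qquad np\ge c_0\,\tau\log^3n. \tag{7}
$$
*Then*
$$
\mathsf{PE}_n(\rho,\sigma,\tau)\le c_1\Big\{\mathsf{Reg}_{\lfloor n/(12\ell)\rfloor}\big(\rho,\,28s_\ell\big)+\frac{H^2\sigma^2}n\Big\}, \tag{8a}
$$
$$
\mathsf{PE}_n(\rho,\sigma,\tau)\ge\frac13\Big\{\mathsf{Reg}_{\lceil10n/\tau\rceil}\Big(\frac\rho2,\,\frac{s_\tau}{60}\Big)+\frac{H^2\sigma^2}n\Big\}. \tag{8b}
$$

Apart from universal constants, the two bounds are the same expression, evaluated at $\tau\log n$ and at $\tau$.

### 4.3 Comparison with the kernel theory

Suppose that the regression risk scales as $(s^2/m)^\alpha$ in the relevant range of parameters. Then, up to logarithmic factors,
$$
\mathsf{PE}_n\asymp\Big(\frac{\min\{H,\tau\}^2\sigma^2+\tau\rho^2}n\Big)^\alpha+\frac{H^2\sigma^2}n.
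$$
If $\rho=0$ and $\tau\ge H$, there are no logarithmic factors and the mixing time disappears. More generally, Theorem 2 has three implications.

- **Slow mixing.** For $\tau\ge H$, the noise level (1) is not special to kernels. The term $\tau\rho^2$ is the ordinary random-design effect by which mis-specification acts as label noise, in a regression problem with only $n/\tau$ design points.
- **Fast mixing.** For $\tau<H$, the horizon enters only through the cost of estimating one constant. In the class-dependent term, $\tau$ replaces $H$.
- **Look-ahead.** The estimator that attains (8a) uses look-ahead $K=\ell$, however long the horizon.

Some restriction on the class is necessary.

**Proposition 1.** *Let $\gamma=0$, $\sigma=1$, $\rho=0$ and $\tau=n^{3/4}$. For all large $n$, there is a pair $(\mathcal F,\mathcal M)$ as in Section 4.1 for which $\mathsf{PE}_n\ge cn^{-1/4}$, while the right-hand side of (8a) is at most $Cn^{-3/4}$.*

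See Appendix B for the proof.

## 5 Proofs

### 5.1 Proof of Theorem 1

We use three lemmas. The first records consequences of MIX($\tau$), the second compares one block with one regression sample, and the third passes to $m$ blocks.

**Lemma 1.** *For all $x$ and $k$, and all bounded $g$,*
$$
\|P^k(\cdot\mid x)-\mu\|_{\rm TV}\le e^{-k/\tau},\qquad\operatorname{osc}(P^kg)\le e^{-k/\tau}\operatorname{osc}(g). \tag{9}
$$
*Moreover, for any finite sequence of deterministic weights $u_t$,*
$$
\operatorname{Var}\Big(\sum_tu_t\,g(X_t)\Big)\le4\tau\operatorname{Var}_\mu(g)\sum_tu_t^2. \tag{10}
$$

*Proof.* Write $P=\tau^{-1}\nu+\lambda^2P'$, where $\lambda^2=1-1/\tau$ and $P'$ is a Markov kernel. Each application of $P$ then contracts oscillation by $\lambda^2$, which gives (9). If $\mu(g)=0$, then
$$
\operatorname{Var}_\mu(Pg)=\lambda^4\operatorname{Var}_\mu(P'g)\le\lambda^4\mu(P'g^2)\le\lambda^2\mu(Pg^2)=\lambda^2\operatorname{Var}_\mu(g).
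$$
Hence the covariance at lag $k$ is at most $\lambda^{|k|}\operatorname{Var}_\mu(g)$ in absolute value. Since $\sum_{k\in\mathbb Z}\lambda^{|k|}=(1+\lambda)^2/(1-\lambda^2)\le4\tau$, the bound (10) follows. ∎

Let $\mathcal A$ be the space of functions $\varphi(x,y)=a(x)+b(x)y$ with $a$ and $b$ bounded and measurable.

**Lemma 2 (One block).** *Let $L\ge8\tau$ and $\varphi\in\mathcal A$. Set $\Phi=a+bV_K$ and $\Gamma=L^{-1}\sum_{t=0}^{L-1}\varphi(X_t,Y_t)$. Then*
$$
\mathbb E\Gamma=\mu(\Phi),\qquad\operatorname{Var}(\Gamma)\le\operatorname{Var}_\mu(\Phi)+\mu(b^2v).
$$
*In particular, $\mathbb E\Gamma^2\le\mathbb E_Q\varphi^2$ for every law $Q$ as in Theorem 1(a).*

*Proof.* Let $e=f_0-V^*$. Telescoping the Bellman noise gives
$$
Y_t-V_K(X_t)=\sum_{k<K}\gamma^k\xi_{t+k}+\gamma^K\big\{e(X_{t+K})-P^Ke(X_t)\big\}.
$$
Therefore $\Gamma=T_1+T_2+T_3$, where
$$
T_1=\frac1L\sum_{t<L}\Phi(X_t),\qquad T_2=\frac1L\sum_jz_j\xi_j,\qquad
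T_3=\frac{\gamma^K}L\sum_{t<L}b(X_t)\big\{e(X_{t+K})-P^Ke(X_t)\big\}.
$$
Here $z_j=\sum_k\gamma^kb(X_{j-k})$, summed over $0\le k<K$ with $0\le j-k<L$. Both $T_2$ and $T_3$ have mean zero, and (10) gives $\operatorname{Var}(T_1)\le\frac12\operatorname{Var}_\mu(\Phi)$.

The weight $z_j$ is determined by the states up to time $j$, so the summands of $T_2$ are orthogonal. By the Cauchy–Schwarz inequality, $z_j^2\le H_K\sum_k\gamma^kb^2(X_{j-k})$. Hence
$$
\mathbb ET_2^2\le\frac{H_K}{L^2}\sum_{t<L}\sum_{k<K}\gamma^k\,\mathbb E\big[b^2(X_t)\sigma_*^2(X_{t+k})\big]=\frac{H_K}L\sum_{k<K}\gamma^k\mu\big(b^2P^k\sigma_*^2\big).
$$
By Jensen's inequality and stationarity,
$$
\mathbb ET_3^2\le\gamma^{2K}\,\mathbb E\big[b^2(X_0)\operatorname{Var}(e(X_K)\mid X_0)\big].
$$
The variance bound follows from $\operatorname{Var}(\Gamma)\le2\operatorname{Var}(T_1)+4\mathbb ET_2^2+4\mathbb ET_3^2$.

For the last claim, note that under $Q$ the variable $\varphi(X,Y)$ has mean $\mu(\Phi)$ and variance $\operatorname{Var}_\mu(\Phi)+\mathbb E_Q[b^2(X)\operatorname{Var}(Y\mid X)]$. ∎

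**Lemma 3 (Replacement).** *Let $\Lambda_1,\dots,\Lambda_m$ be independent random finite signed measures on $\mathcal X\times\mathbb R$. Suppose that each realization has total mass one and bounded support in $y$, and that*
$$
\mathbb E\Big(\int\varphi\,d\Lambda_i\Big)^2\le\mathbb E_Q\varphi^2\qquad\text{for all }\varphi\in\mathcal A\text{ and all }i.
$$
*Then for every multi-affine rule $A$ and every $\psi\in L^2(\mu)$,*
$$
\mathbb E\Big\|\int A\,d(\Lambda_1\otimes\cdots\otimes\Lambda_m)-\psi\Big\|_\mu^2\le\mathbb E_Q\|A-\psi\|_\mu^2.
$$

*Proof.* Draw $Z_1,\dots,Z_m$ i.i.d. from $Q$, independently of the $\Lambda_i$, and fix an evaluation point $x$. Let $M_i$ be the integral of $A(\cdot)(x)-\psi(x)$ against
$$
\Lambda_1\otimes\cdots\otimes\Lambda_i\otimes\delta_{Z_{i+1}}\otimes\cdots\otimes\delta_{Z_m}.
$$
Condition on $\Lambda_1,\dots,\Lambda_{i-1}$ and $Z_{i+1},\dots,Z_m$, and integrate out those coordinates. What remains is a fixed function $\varphi\in\mathcal A$ of the $i$th pair, with $M_i=\int\varphi\,d\Lambda_i$ and $M_{i-1}=\varphi(Z_i)$. Thus $\mathbb EM_i^2\le\mathbb EM_{i-1}^2$, and so $\mathbb EM_m^2\le\mathbb EM_0^2$.

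Because the measures have total mass one, $M_m$ is the error at $x$ of the integrated rule. Integrating over $x\sim\mu$ completes the proof. ∎

**Proof of part (a).** By the $i$th *block* we mean the part of the path needed to compute $(X_t,Y_t)$ for $t\in I_i$. More than $L$ steps separate its last state from the start of the next block. By the Markov property and (9), the joint law of the blocks is within total variation distance $me^{-L/\tau}$ of the law of $m$ independent stationary blocks.

For independent blocks, let $\Lambda_i$ be the empirical measure of $\{(X_t,Y_t):t\in I_i\}$. Lemma 2 verifies the hypothesis of Lemma 3, and the integrated rule is $\widehat A$. Returning to the true law costs at most $Dme^{-L/\tau}$ for a loss bounded by $D$.

**Proof of part (b).** By (2) and (6), we have $\|V_K-f_0\|_\infty\le2\eta$ and $v\le4H^2\sigma^2/L+4\eta^2$. By (4), the law $Q=\mathsf B(V_K;f_0,s)$ therefore satisfies the conditions of part (a). Under $Q$, the clipped rule $A'$ agrees with its extension.

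Clipping does not increase the distance to $V^*$, and it bounds the loss by $4\eta^2$. Part (a) gives
$$
\mathbb E\|\widehat f-V^*\|_\mu^2\le\mathbb E_Q\|A'-V^*\|_\mu^2+4\eta^2mn^{-8}.
$$
Finally, $\|V_K-V^*\|_\infty\le\gamma^K\eta\le n^{-8}\eta$. By (4), replacing $Q$ with $\mathsf B(V^*;f_0,s)$ costs at most another $4\eta^2mn^{-8}$. Since $m\le n/3$, the total remainder is at most $\eta^2n^{-6}$. ∎

### 5.2 Proof of the upper bound in Theorem 2

Both parts of the proof use the bound
$$
\mathsf{Reg}_m(\rho,s)\ge\frac{s^2}{16m}. \tag{11}
$$
To see this, fix $f\in\mathcal F$ and $\mu\in\mathcal M$, and consider the laws $\mathsf B(f+\theta;f,s/2)$ with $|\theta|\le s/2$. The loss is at least $(\mu(\widehat f-f)-\theta)^2$. The minimax risk for a binomial proportion is $1/(4(\sqrt m+1)^2)$, which gives (11) after rescaling.

Now set $K=L=\ell$, $s=s_\ell$ and $m=\lfloor n/(12\ell)\rfloor$. The first half of the path contains $2m$ blocks. We use $m$ of them for a pilot and $m$ for the lift. The last quarter of the path is used to fit a constant. By (9), the joint law of these pieces is within total variation distance $n^{-7}$ of the product of their laws. We treat them as independent, and account for the difference in Step 3.

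**Step 1: A pilot on the partition.** Fix a bounded baseline $f_0$, and let $\Delta=\operatorname{osc}(f_0-V^*)$. By (2) and (9), the function $V_K$ oscillates on each cell by at most
$$
\delta+2\rho+n^{-8}\Delta\le\omega:=3s+n^{-8}\Delta.
$$
By (6), we also have $v\le4s^2+\Delta^2$.

Let $\theta_S$ be the $\mu$-average of $V_K$ over a cell $S$. Estimate it by the average of the labels $Y_t$ with $X_t\in S$ in a group of $k$ blocks, using zero if there are none. The estimation error is the ratio of the empirical means of $\mathbf 1_S(x)(y-\theta_S)$ and $\mathbf 1_S(x)$. By Lemma 2:

- the numerator has mean zero and variance at most $\mu(S)(\omega^2+4s^2+\Delta^2)/k$;
- the denominator has mean $\mu(S)$ and variance at most $\mu(S)/k$.

For $k=\lceil C/p\rceil$, Chebyshev's inequality bounds the error by $(\omega+2s+\Delta)/20$ with probability at least $3/4$. Take the median over $\lceil C\log n\rceil$ groups. There are at most $1/p\le n$ cells, so with probability at least $1-n^{-8}$ the resulting piecewise constant function $f^+$ satisfies
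$$
\|f^+-V_K\|_\infty\le4s+\frac\Delta8,\qquad\text{and hence}\qquad\operatorname{osc}(f^+-V^*)\le8s+\frac\Delta2. \tag{12}
$$

Start from the zero baseline, for which $\Delta\le1+2\rho$. Repeat the update $\lceil\log_2n\rceil$ times on fresh blocks, and call the result $f_0$. Perform one more update, and call the result $f_1$. This uses at most $C\log^2n/p$ blocks, which is at most $m$ by (7). Since $s\ge1/n$, the bounds (12) imply that, with probability at least $1-n^{-7}$,
$$
\operatorname{osc}(f_0-V^*)\le18s,\qquad\|f_1-V_K\|_\infty\le7s. \tag{13}
$$
From now on, $V_K$ refers to this final baseline $f_0$.

**Step 2: Lifting a near-minimax rule.** Condition on a pilot that satisfies (13). Let $\psi=V^*+\gamma^K\mu(f_0-V^*)$. By (2) and (9),
$$
\|V_K-\psi\|_\infty\le18sn^{-8},\qquad\text{so that}\qquad\|\psi-f_1\|_\infty\le8s.
$$
Since $\mathcal F$ is closed under adding constants, $\psi$ lies in $\mathcal F_\rho$ and has the same $L^2(\mu)$-distance from $\mathcal F$ as $V^*$. The law $\mathsf B(\psi;f_1,20s)$ has noise bounded by $28s$, so it belongs to the family that defines $\mathsf{Reg}_m(\rho,28s)$.

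Choose a rule whose worst-case excess risk over that family is at most $2\,\mathsf{Reg}_m(\rho,28s)$. Clip it to $f_1\pm8s$, extend it by (5) with center $f_1$ and size $20s$, lift it, and clip again. Call the result $g$.

The law $\mathsf B(V_K;f_1,20s)$ has conditional variance at least $351s^2$, whereas $v\le328s^2$. Apply Lemmas 2 and 3 with this law, and then use (4) to replace $V_K$ by $\psi$. We obtain
$$
\mathbb E\|g-\psi\|_\mu^2\le\inf_{f\in\mathcal F}\|f-V^*\|_\mu^2+2\,\mathsf{Reg}_m(\rho,28s)+Cs^2n^{-7}. \tag{14}
$$
Let $h=V^*-g$. On the event (13), we have $\operatorname{Var}_\mu(h)\le\|g-\psi\|_\mu^2\le256s^2$.

To control failures of the pilot, set $g=0$ whenever $\operatorname{osc}(f_1)>1+18s$. This never happens on the event (13), and it ensures that $\operatorname{osc}(h)\le C(1+s)$ in all cases.

**Step 3: Fitting the constant.** Put weights $w_t$ on the last $N=\lfloor n/4\rfloor$ transitions. The $j$th weight is proportional to $\min\{j,N+1-j\}$, the weights sum to one, and $w_t=0$ at all other times. Define
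$$
\widehat f=g+\widehat\kappa,\qquad\widehat\kappa=H\sum_tw_t\big\{R_t+\gamma g(X_{t+1})-g(X_t)\big\}.
$$
The expression in braces equals $\xi_t+h(X_t)-\gamma h(X_{t+1})$. Summation by parts gives
$$
\widehat\kappa=H\sum_tw_t\xi_t+\sum_tu_th(X_t),\qquad u_t=H(w_t-w_{t-1})+w_{t-1}.
$$
We have $\sum_tu_t=1$, and $|u_t|\le C/n$ because $n\ge H$. Consequently,
$$
\|\widehat f-V^*\|_\mu^2\le\operatorname{Var}_\mu(h)+2\Big(\sum_tu_t\{h(X_t)-\mu(h)\}\Big)^2+2H^2\Big(\sum_tw_t\xi_t\Big)^2.
$$
Under the true law, the last term has expectation at most $CH^2\sigma^2/n$.

The first two terms are always bounded by $C(1+s^2)$. Dependence between the pieces and failure of the pilot therefore contribute at most $C(1+s^2)n^{-7}$. Outside these events, (14) controls the first term, and (10) bounds the expectation of the second by $C\tau s^2/n$. The excess risk is thus at most
$$
2\,\mathsf{Reg}_m(\rho,28s)+C\Big\{\frac{H^2\sigma^2}n+\frac{\tau s^2}n+\frac{1+s^2}{n^7}\Big\}.
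$$
Since $s\ge1/n$, the last two terms in braces are at most $Cs^2/m$. The bound (11) absorbs them, which proves (8a). ∎

### 5.3 Proof of the lower bound in Theorem 2

**The parametric term.** Fix $f\in\mathcal F$ and $\mu\in\mathcal M$. Draw the states i.i.d. from $\mu$, and let
$$
R=f(X)-\gamma f(X')+\theta/H+\sigma Z,\qquad Z\sim N(0,1),\quad\theta\in\mathbb R.
$$
Then $V^*=f+\theta$ and $\xi=\sigma Z$. Estimating $\theta$ is a Gaussian location problem, so $\mathsf{PE}_n\ge H^2\sigma^2/n$.

**The regression term: overview.** Set $s=s_\tau$, $s'=s/60$ and $m_0=\lceil2n/\tau\rceil$. Let $\widehat f$ be a single-path estimator with finite worst-case excess risk $\mathcal E$. We construct a rule on $3m_0+1\le10n/\tau$ samples with excess risk at most
$$
\mathcal E+C(1+s^2)n^{-7} \tag{15}
$$
under every regression law with $\mu\in\mathcal M$, $V\in\mathcal F_{\rho/2}$ and $|Y-V(X)|\le s'$. We choose a version of the conditional law of $Y$ that has mean $V(x)$ and obeys this noise bound at every $x$.

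The rule simulates a path and applies $\widehat f$ to it. At each step, the simulated chain draws $J\sim\operatorname{Bernoulli}(1/\tau)$. It stays in place if $J=0$, and moves to a fresh sample point if $J=1$. Its transition operator is
$$
Pg=(1-1/\tau)\,g+\mu(g)/\tau,
$$
which satisfies MIX($\tau$) and has stationary distribution $\mu$. More than $m_0$ jumps occur with probability at most $e^{-n/(3\tau)}\le n^{-7}$.

The output is clipped to $Y_1\pm(1+2s)$, where $Y_1$ is the first label. This interval contains all values of $V$ and all possible labels. If the simulation fails, the rule outputs the constant $Y_1$. Failures of probability $O(n^{-7})$ thus account for the remainder in (15). It remains to specify the rewards.

**Case 1: $s'\le\rho/2$.** We represent the label noise as mis-specification. If the current state is the sample point $X_i$ and the next state is $X_j$, possibly with $j=i$, use the reward $Y_i-\gamma Y_j$.

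For the analysis, write $Y=q(X,U)$, where $U$ is uniform and independent of $X$, and $|q(x,u)-V(x)|\le s'$ everywhere. Since $\mu$ is non-atomic, we may divide $\mathcal X$ into $M$ sets of mass $1/M$. Let $\iota(x)$ be the index of the set containing $x$. For independent uniform variables $\mathbf U=(U_1,\dots,U_M)$, define
$$
V_{\mathbf U}(x)=q\big(x,U_{\iota(x)}\big).
$$
This function lies in $\mathcal F_\rho$. For each fixed $\mathbf U$, the rewards $V_{\mathbf U}(X)-\gamma V_{\mathbf U}(X')$ define an MRP with value function $V_{\mathbf U}$ and zero Bellman noise. On the labels $V_{\mathbf U}(X_i)$, our rule $A$ simulates exactly this MRP. Hence, for every $f\in\mathcal F$,
$$
\mathbb E\big[\|A-V_{\mathbf U}\|_\mu^2\mid\mathbf U\big]\le\|f-V_{\mathbf U}\|_\mu^2+\mathcal E+C(1+s^2)n^{-7}.
$$

Average over $\mathbf U$. The first term on the right becomes $\mathbb E(f(X)-Y)^2$. The left side is a bounded prediction loss at an independent test point. As $M\to\infty$, the sample points and the test point lie in distinct sets with probability tending to one. On that event, their labels have the same joint conditional law as in the regression problem.

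The left side therefore converges to $\mathbb E(A(X)-Y)^2$ under the regression law. Subtracting $\mathbb E\operatorname{Var}(Y\mid X)$ from both sides and taking the infimum over $f$ gives (15).

**Case 2: $\rho<2s'$.** We represent the label noise as Bellman noise. Use $m_0$ samples to define a function $f_0$ that equals, on each cell, the first label observed in that cell. By (7), some cell is empty with probability at most $p^{-1}e^{-pm_0}\le n^{-7}$, and we count this as a failure.

Otherwise, condition on $f_0$, and let $h=V-f_0$. Then
$$
\|h\|_\infty\le\delta+\rho+s'\le4s',\qquad|Y-f_0(X)|\le5s'=s/12.
$$
Use the rewards
$$
R=f_0(X)-\gamma f_0(X')+J\Big\{\Big(\frac\tau H+\gamma\Big)W-\gamma W'\Big\}.
$$
Here $W=Y-f_0(X)$ is the residual of the sample at which the chain currently sits, and $W'$ is the residual of a separate fresh sample. Each residual is used only once, at a jump. The simulated process is therefore an MRP, and it uses at most $2m_0+1$ further samples.

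Its mean reward is
$$
(I-\gamma P)f_0+\Big(\frac1H+\frac\gamma\tau\Big)h-\frac\gamma\tau\,\mu(h)=(I-\gamma P)V,
$$
so its value function is $V$. Its Bellman noise is
$$
\xi=J\big\{(\tau/H+\gamma)W-\gamma W'\big\}+\gamma h(X')-h(X).
$$
Let $\bar H=\min\{H,\tau\}$. If $J=0$, then $|\xi|\le(s/12)/H$. If $J=1$, then $|\xi|\le(\tau/H+4)(s/12)\le5(\tau/\bar H)(s/12)$. Since $\rho<s/30$, we have $s^2\le2\bar H^2\sigma^2/\tau$. It follows that
$$
\sigma_*^2(x)\le26\,\frac{\tau}{\bar H^2}\Big(\frac s{12}\Big)^2\le\sigma^2.
$$
The MRP thus belongs to the family that defines $\mathsf{PE}_n$, and (15) follows.

**Putting together the pieces.** By (7), (11) and $s\ge1/n$, the remainder in (15) is at most half of $\mathsf{Reg}_{\lceil10n/\tau\rceil}(\rho/2,s')$ when $c_0$ is large enough. Hence this regression risk is at most $2\,\mathsf{PE}_n$. Adding the parametric bound proves (8b). ∎

## 6 Discussion

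We have shown that, under squared loss and after a burn-in, policy evaluation from one path has the same minimax difficulty as a specific regression problem over the same class. Upper and lower bounds for that regression problem transfer, even for classes whose rates are not yet known.

The results have four limitations.

1. Theorems 1(b) and 2 use uniform bounds on the variance and the mis-specification. The averaged quantities of [1] are covered only for multi-affine rules, through Theorem 1(a).
2. The lower bound allows rewards that are unknown and depend on the transition. It does not address the smaller model of [1], in which the reward is a known function of the state.
3. The sums (3) and (5) have exponentially many terms, so the equivalence is statistical and not computational. The estimators also use the bounds on the mixing time, the variance and the mis-specification.
4. We have not determined whether the factor $\log n$ between $\tau$ and $\ell$ is necessary for some classes.

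## Appendix A. Proofs of the corollaries

**Proof of Corollary 1.** By Theorem 1(b), it suffices to construct a rule on $m$ samples from $\mathsf B(V^*;f_0,s)$ that matches the risk of $A$ up to $4\eta^2e^{-m/6}$.

Let $\pi=m/(2n)$, and draw independent variables $J_1,\dots,J_n\sim\operatorname{Bernoulli}(\pi)$. Assign a fresh sample $(X_i,Y_i)$ to each index with $J_i=1$, supposing for now that the supply is unlimited. Let $\mu_0$ be the law of $(X,f_0(X))$ for $X\sim\mu$, and define
$$
\Lambda_i=\mu_0+\frac{J_i}\pi\big(\delta_{(X_i,Y_i)}-\delta_{(X_i,f_0(X_i))}\big).
$$
For $\varphi=a+by$, the integral $\int\varphi\,d\Lambda_i$ has mean $\mu(a+bV^*)$ and variance at most $s^2\mu(b^2)/\pi$. Since $m\ge n/(6L)$,
$$
s^2/\pi\le12Ls^2\le\zeta^2-\eta^2.
$$
By (4), the hypothesis of Lemma 3 holds for these $n$ measures, with $Q=\mathsf B(V^*;f_0,\zeta)$.

Clip $A$ to $f_0\pm\eta$, extend it by (5) with size $\zeta$, integrate it against $\Lambda_1\otimes\cdots\otimes\Lambda_n$, and clip again. By Lemma 3, the risk is at most that of $A$. If more than $m$ samples are needed, output $f_0$ instead. This has probability at most $e^{-m/6}$, and so adds at most $4\eta^2e^{-m/6}$ to the risk. ∎

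**Proof of Corollary 2.** We use Theorem 3 of [10]. Suppose that a class of $[0,1]$-valued functions has empirical $\ell_2$-covering numbers at most $(a/\epsilon)^k$, and that $m\ge C_ak$. Then some rule has excess risk at most $C_a(k/m)\log(em/k)$ under every law with labels in $[0,1]$. By Haussler's bound [19], pseudo-dimension at most $d$ implies this covering condition with $k=2d$ and a universal constant $a$.

Clip each $f\in\mathcal F$ to $f_0\pm s$, and apply the map $y\mapsto\frac12+(y-f_0(x))/(2s)$ to functions and labels. These operations do not increase the pseudo-dimension, and clipping does not increase the distance to $V^*$. Scaling back gives a rule with excess risk at most $Cs^2d\log n/m$ under $\mathsf B(V^*;f_0,s)$. If $m<2C_ad$, the rule that outputs $f_0$ already satisfies this bound. Now apply Theorem 1(b), and use $s^2/m\le C(H^2\sigma^2+L\eta^2)/n$. ∎

## Appendix B. Proof of Proposition 1

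Let $\mathcal M$ contain only the uniform distribution on $[0,1]^2$. Set $G=\{x:x_1\le\tau/n\}$ and $a=200/\sqrt\tau$. Let $\mathcal F$ consist of the functions
$$
f(x)=\kappa+\frac\theta2\mathbf 1_G(x)+(1+\theta)\,a\,\varepsilon(x_2),
$$
where $\kappa\in\mathbb R$, $\theta\in\{0,1\}$, and $\varepsilon$ is a measurable $\{-1,1\}$-valued function with mean zero. For large $n$, these functions have oscillation at most one.

**Regression.** The noise is at most $28s_\ell\le a/7$. With probability at least $1-2(3/4)^m$, both signs of $\varepsilon$ occur among the sample points outside $G$. The range of their labels is then within $2a/7$ of $2(1+\theta)a$, which identifies $\theta$. Given the estimate $\widehat\theta\in\{0,1\}$, output
$$
Y_1+\tfrac12\widehat\theta\,\big\{\mathbf 1_G(\cdot)-\mathbf 1_G(X_1)\big\}.
$$
The risk is at most $25a^2+C(3/4)^m$. For $m=\lfloor n/(12\ell)\rfloor$, this is at most $Cn^{-3/4}$, and the remaining term in (8a) equals $1/n$.

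**Policy evaluation.** At each step, resample the first coordinate with probability $1/\tau$, and always resample the second. This chain satisfies MIX($\tau$). Take $\kappa=0$, and let $R_t\in\{-1,1\}$ have conditional mean $f(X_t)$. Then $V^*=f$ and $\sigma_*\le1$.

Draw $\theta$ uniformly. Divide $[0,\frac12)$ into $M$ equal intervals, give $\varepsilon$ independent fair signs on them, and set $\varepsilon(x_2+\frac12)=-\varepsilon(x_2)$. The path avoids $G$ with probability $(1-\tau/n)(1-1/n)^n$, which exceeds $1/4$ for large $n$. As $M\to\infty$, no two visited states share a sign variable, with probability tending to one.

On the intersection of these two events, the rewards are independent fair signs under either value of $\theta$. Moreover,
$$
\|\widehat f-f\|_\mu^2\ge\mu(G)\Big(\frac{\mu(\widehat f\,\mathbf 1_G)}{\mu(G)}-\frac\theta2\Big)^2.
$$
The Bayes risk is therefore at least $c\,\mu(G)=cn^{-1/4}$. ∎
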